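# The Detection Boundary for Functional Linear Models from Sparse to Dense Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax separation rate for testing the slope function in a functional linear model when each of $n$ curves is measured with error at $m$ random times. The result holds for every $m\ge1$ and for unknown covariance, and it needs no spacing between eigenvalues. The analogy with the Gaussian sequence model predicts two regimes, but there can be four. In the two additional regimes the slope can lie along an eigenfunction that the data cannot locate, and not knowing the covariance costs a power of $n$. A second measurement per curve can also change the exponent of the rate. We construct a scan of $F$-tests that has finite sample level and adapts to all smoothness parameters, and we prove that its $\log\log n$ factors are necessary.

**Keywords:** Functional linear regression, sparse functional data, detection boundary, adaptive testing, spiked covariance

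## 1. INTRODUCTION

In a longitudinal study the functional covariate is seen at a few times only, and with error. The functional linear model then reads
$$Y_i=\langle X_i,\theta\rangle+\sigma Z_i,\qquad W_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le i\le n,\quad 1\le l\le m, \tag{1}$$
and only the $Y_i$, $T_{il}$ and $W_{il}$ are recorded. The $X_i$ are copies of a centered, jointly measurable process on $[0,1]$ with covariance operator $\Gamma$. The $Z_i$ are standard Gaussian, the times $T_{il}$ have density $\pi$, and the errors $\varepsilon_{il}$ are centered and identically distributed. All these variables are independent. We wish to test
$$H_0:\theta=0\qquad\text{against}\qquad H_a:\theta\neq0$$
without knowing $\Gamma$, $\pi$, $\sigma$ or the error law.

For fully observed curves, the adaptive detection boundary was found by Lei (2014) in the $L_2$ norm and by Hilgert, Mas & Verzelen (2013) in the prediction norm. Lei (2014, Section 5) asked for the boundary and an optimal test under sparse observation. Tests that accept sparse data exist (Kong, Staicu & Maity 2016), but to our knowledge the boundary has remained unknown.

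More is known about estimation. Following Yao, Müller & Wang (2005) and Zhou, Yao & Zhang (2023), Yan & Yao (2026a) obtained minimax prediction rates with one transition between sparse and dense designs. Yan & Yao (2026b) showed that principal components regression attains the optimal rates when the eigenvalues are spaced and the slope is smooth enough.

This paper answers Lei's question. Suppose that the $j$th eigenvalue of $\Gamma$ has order $j^{-\gamma}$ and that $\theta$ has smoothness $\beta$ in the eigenbasis. Discrete sampling also requires some smoothness of $X$ in time. We describe it by a number $\nu\ge1$: roughly, the $j$th eigenfunction may oscillate at frequencies up to $j^\nu$. Define
$$k_F=N^{\frac2{4\beta+2\gamma+1}},\qquad k_S=(Nm)^{\frac2{4\beta+4\gamma+1}},\qquad k_B=(Nm)^{\frac2{4\beta+4\gamma+\nu}},\qquad k_L=\{nm(m-1)\}^{\frac1{2\gamma+\nu}},$$
$$k_n(\beta,N)=\min\{k_F,\ k_S,\ \max(k_L,k_B)\}. \tag{2}$$
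Our findings, stated precisely in Section 3, are as follows.

**P1.** The critical rate for $\|\theta\|/\sigma$ is $k_n(\beta,n)^{-\beta}$. If $\Gamma$ and $\pi$ are known, it is $\min(k_F,k_S)^{-\beta}$ with $N=n$.

**P2.** One test, which uses none of $\beta,\gamma,\nu$, attains the rate obtained by putting $N=n/\sqrt{\log\log n}$. No test improves on this over an interval of values of $\beta$.

To interpret (2), take a slope of size $k^{-\beta}$ carried by eigenfunctions with index near $k$. It is detectable from full curves when $k\ll k_F$. With discrete measurements and known eigenfunctions we also need $k\ll k_S$.

An unknown eigenfunction must be sought in a space of dimension $k^\nu$. In a sparse design, the covariance estimated on this space has operator norm error of order $\{k^\nu/(nm^2)\}^{1/2}$. The eigenvalue $k^{-\gamma}$ exceeds that error when $k\ll k_L$. Beyond $k_L$ a test must search all $k^\nu$ directions blindly, and it succeeds when $k\ll k_B$. Thus for $k_B<k_L<k_S$ the boundary is determined entirely by which eigenfunctions can be learned.

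The threshold $k_L$ is a relative of the spiked covariance transition (Baik, Ben Arous & Péché 2005; Onatski, Moreira & Hallin 2013). Our dyadic scan extends those of Lei (2014) and Hilgert et al. (2013). Our upper bound follows Lei's suggestion to study principal subspaces instead of single eigenfunctions. The lower bounds use random signs as in Ingster & Suslina (2003), match the response variance as in Verzelen & Villers (2010), and mix over scales as in Spokoiny (1996).

Section 2 defines the test and Section 3 states the theorems. Section 4 describes the regimes with examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. PROBLEM FORMULATION AND METHODOLOGY

We take $n$ even, put $n'=n/2$, and let $m=m_n\ge1$ be arbitrary. The positive eigenvalues and the eigenfunctions of $\Gamma$ are $(\kappa_j,\phi_j)$, in nonincreasing order. We write $\|\cdot\|$ for $L_2$, Euclidean and operator norms, and $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$.

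### 2.1 Projected curves and pooled moments

Fix an integer $q\ge1$. For dyadic $K$, let $V_K$ consist of the piecewise polynomials of degree less than $q$ on $K$ equal cells, and let $P_K$ project onto $V_K$. We identify $V_K$ with $\mathbb R^{qK}$ through the vector $\Phi(t)$ of orthonormal piecewise Legendre polynomials, which satisfies $\|\Phi(t)\|^2\le q^2K$. Put
$$\widehat X_i=\frac1m\sum_{l=1}^mW_{il}\Phi(T_{il}),\qquad \widehat g=\frac1{n'}\sum_{i\le n'}Y_i\widehat X_i .$$
When $m\ge2$, form $U_i$ and $U_i'$ in the same way as $\widehat X_i$ from two disjoint sets of $\lfloor m/2\rfloor$ measurements, and let
$$\widehat\Gamma=\frac1{2n'}\sum_{i\le n'}(U_iU_i'^T+U_i'U_i^T).$$
Omitting the squares of measurements is the usual way to remove the bias from measurement error (Yao et al. 2005). We have
$$\mathbb E(\widehat X_i\mid X_i)=\bar X_i:=P_K(\pi X_i),\qquad \mathbb E\widehat g=g:=P_K(\pi\Gamma\theta),\qquad \mathbb E\widehat\Gamma=\Gamma_K,$$
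where $\Gamma_K$ is defined by $\langle f,\Gamma_Kf\rangle=\|\pi f\|_\Gamma^2$ for $f\in V_K$.

### 2.2 The two-way scan test

Let $\mathcal S\subset V_K$ be a subspace computed from the first half of the sample. Let $\mathbf Y=(Y_i)_{i>n'}$, and let $H$ be the orthogonal projection of $\mathbb R^{n'}$ onto
$$\{(\langle f,\widehat X_i\rangle)_{i>n'}:f\in\mathcal S\}.$$
Write $D'$ for the rank of $H$. The level $\alpha'$ *$F$-test on $\mathcal S$* rejects when $D'>0$ and $\|H\mathbf Y\|^2/\|\mathbf Y\|^2$ exceeds the upper $\alpha'$-quantile of $\mathrm{Beta}(D'/2,(n'-D')/2)$.

For every dyadic $K\le n/4$ we use two kinds of subspaces:

1. If $m\ge2$, the span $\mathcal S_{K,D}$ of the eigenvectors for the $D$ largest eigenvalues of $\widehat\Gamma$, for every dyadic $D\le K$.
2. The span of $\widehat g$. This is the first partial least squares direction (Delaigle & Hall 2012), used with sample splitting as in Kim & Ramdas (2024).

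There are $M_n=O(\log^2n)$ subspaces. The test $\psi_{\rm scan}$ rejects if at least one of their $F$-tests rejects at level $\alpha/M_n$.

Under $H_0$, the vector $\mathbf Y$ is spherical Gaussian and independent of every $H$. Hence $\psi_{\rm scan}$ has level $\alpha$ for every sample size and every distribution of the covariates.

## 3. THEORETICAL PROPERTIES

Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$, and $\|\xi\|_{(b)}=(\mathbb E|\xi|^b)^{1/b}$.

### 3.1 Conditions and Separation Rates

Let $\mathcal P$ be the class of laws of $(X,T,\varepsilon)$ satisfying
$$c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma}\quad\text{for all }j\ge1, \tag{3}$$
$$\|f\|_\Gamma^2\le C_0K^{-a}\|f\|^2\quad\text{for all dyadic $K$ and all }f\perp V_K, \tag{4}$$
and, for all $t\in[0,1]$, $f\in L_2$ and $b\ge2$,
$$C_0^{-1}\le\pi(t)\le C_0,\qquad \|X(t)\|_{(b)}+\|\varepsilon\|_{(b)}\le C_0\sqrt b,\qquad \|\langle X,f\rangle\|_{(b)}\le C_0\sqrt b\,\|f\|_\Gamma. \tag{5}$$
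Throughout,
$$\beta>0,\qquad\gamma>1,\qquad 1\le a\le\gamma,\qquad q>a/2,\qquad \nu=\gamma/a.$$
We take $0<c_1<c_2$. For the lower bounds, $C_0$ must exceed a constant depending on $c_1,\gamma,a,q$.

Condition (4) expresses smoothness in time, and together with (3) it forces $a\le\gamma$. By Whitney's polynomial approximation inequality, it follows from the mean square Hölder condition
$$\sup_t\mathbb E\{\Delta_h^qX(t)\}^2\le Ch^a, \tag{6}$$
where $\Delta_h^q$ is the $q$th difference with step $h$.

Fix $L>0$ and $s\in[0,1]$. The alternatives are
$$\Theta(\beta,r)=\Big\{\theta=\sum_j\theta_j\phi_j:\ \sum_jj^{2\beta}\theta_j^2\le L^2\sigma^2,\quad \sum_j\kappa_j^s\theta_j^2\ge r^2\sigma^2\Big\}.$$
The choice $s=0$ gives Lei's alternatives, and $s=1$ gives separation in the prediction norm. For a test $\psi$, define
$$e_{\rm I}(\psi)=\sup_{\mathcal P,\ \sigma>0}\mathbb E_0\psi,\qquad e_{\rm II}(\psi,\beta,r)=\sup_{\mathcal P,\ \sigma>0}\ \sup_{\theta\in\Theta(\beta,r)}\mathbb E_\theta(1-\psi).$$
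The two rates of interest are
$$r_n^*(\beta)=k_n(\beta,n)^{-\beta-s\gamma/2},\qquad r_n^{\rm ad}(\beta)=k_n\big(\beta,\,n/\sqrt{\log\log n}\big)^{-\beta-s\gamma/2}.$$

### 3.2 Asymptotic Results

In the following theorems $(m_n)$ is any sequence of positive integers and $(\omega_n)$ is any sequence tending to infinity.

**Theorem 3.1.** *The critical separation rate is $r_n^*(\beta)$:*

*(i) There are tests with $e_{\rm I}(\psi_n)+e_{\rm II}(\psi_n,\beta,\omega_nr_n^*)\to0$.*

*(ii) We have $\inf_\psi\{e_{\rm I}(\psi)+e_{\rm II}(\psi,\beta,r_n^*/\omega_n)\}\to1$.*

*(iii) If tests may depend on $\Gamma$ and $\pi$, then (i) and (ii) hold with $k_n$ replaced by $\min(k_F,k_S)$.*

The tests in (i) use the smoothness parameters. The next theorem removes this dependence.

**Theorem 3.2.** *For every $\alpha\in(0,1)$ and every compact interval $\mathcal I\subset(0,\infty)$,*
$$e_{\rm I}(\psi_{\rm scan})\le\alpha,\qquad \sup_{\beta\in\mathcal I}e_{\rm II}\big(\psi_{\rm scan},\beta,\omega_nr_n^{\rm ad}(\beta)\big)\to0.$$

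For large $m$ this recovers the rate of Lei (2014), without his eigen-gap condition or his restriction $\beta>\gamma+3/2$. Our tail condition (5) is stronger than his fourth moment condition. The last theorem shows that the cost of adaptation cannot be reduced in any regime.

**Theorem 3.3.** *For every compact interval $\mathcal I\subset(0,\infty)$ of positive length,*
$$\inf_\psi\Big\{e_{\rm I}(\psi)+\sup_{\beta\in\mathcal I}e_{\rm II}\big(\psi,\beta,r_n^{\rm ad}(\beta)/\omega_n\big)\Big\}\to1.$$

**Remark.** All the lower bounds use Gaussian curves, uniform times and standard Gaussian measurement errors. If $a\le\gamma-1$, these curves also satisfy (6), so the three theorems hold with (6) in place of (4).

## 4. EXAMPLES

### 4.1 The four regimes

Let $s=0$, $m\ge2$ and $m\asymp n^\mu$. The crossings $k_L\asymp k_B$, $k_L\asymp k_S$ and $k_S\asymp k_F$ occur respectively at
$$\mu_1=\frac{\nu-4\beta}{8\beta+4\gamma},\qquad \mu_2=\frac{2\nu-4\beta-1}{8\beta+4\gamma+2-2\nu},\qquad \mu_3=\frac{2\gamma}{4\beta+2\gamma+1}.$$

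Table 1: Critical rates. A row is absent if its range contains no $\mu\ge0$.

| Range | Limiting factor | $r_n^*$ | Cost of adaptation |
|---|---|---|---|
| $\mu<\mu_1$ | blind search | $(nm)^{-2\beta/(4\beta+4\gamma+\nu)}$ | $n\mapsto n/\sqrt{\log\log n}$ |
| $\mu_1<\mu<\mu_2$ | learning eigenfunctions | $(nm^2)^{-\beta/(2\gamma+\nu)}$ | none |
| $\mu_2<\mu<\mu_3$ | measurement error | $(nm)^{-2\beta/(4\beta+4\gamma+1)}$ | $n\mapsto n/\sqrt{\log\log n}$ |
| $\mu>\mu_3$ | number of curves | $n^{-2\beta/(4\beta+2\gamma+1)}$ | $n\mapsto n/\sqrt{\log\log n}$ |

For $m=1$ the first rate always applies. For bounded $m\ge2$, an unknown covariance costs a power of $n$ exactly when $\nu>\max(1,2\beta+1/2)$.

### 4.2 Curves of Brownian regularity

Suppose that $\kappa_j\asymp j^{-2}$ and $\mathbb E\{X(t)-X(t')\}^2\le C|t-t'|$, so that $\gamma=\nu=2$. For $\beta=1/4$ all four regimes occur. The rates are
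$$(nm)^{-1/22},\qquad (nm^2)^{-1/24},\qquad (nm)^{-1/20},\qquad n^{-1/12},$$
with transitions at $m\asymp n^{1/10}$, $n^{1/4}$ and $n^{2/3}$. For $\beta=1$ the rate is $n^{-1/7}$ with one measurement per curve and $n^{-2/13}$ with two.

### 4.3 How dense is dense enough

The rate for fully observed curves is attained if and only if $m\ge cn^{\mu_3}$. This exceeds the estimation threshold in Yan & Yao (2026b), which is $n^{2\gamma/(4\beta+2\gamma+2)}$ in our notation.

It also qualifies the remark in Lei (2014, Section 2) that pre-smoothing with slightly more than $n^{1/4}$ measurements preserves the testing rate. The values $\gamma=6$ and $\beta=8$ satisfy his restriction on $\beta$, yet $\mu_3=4/15>1/4$.

## 5. DISCUSSION

With full curves, estimating the covariance has no effect on the detection rate. With sparse curves this remains true only when the relevant eigenfunctions can be learned or lie in a known space of comparable dimension. Otherwise the Gaussian sequence model predicts a rate that no test attains.

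Our lower bounds use the fact that $\sigma$ is unknown. If it were known, the identity $\operatorname{Var}Y=\sigma^2+\|\theta\|_\Gamma^2$ would supply another test. We have not treated $a<1$, a grid common to all subjects, or exact constants.

## APPENDIX A. TECHNICAL PROOFS

Put $\Sigma=\Gamma_K+m^{-1}I$. Let $e$ be any of $\widehat X-\bar X$, $U-\bar X$ and $U'-\bar X$. Given $X$, it is centered, and
$$\mathbb E(ee^T\mid X)\preceq\frac Cm\int\Phi(t)\Phi(t)^T\{X(t)^2+1\}\,dt. \tag{A.1}$$
By (5) and Minkowski's inequality, every $f\in V_K$ satisfies
$$\|\langle f,\bar X\rangle^2\|_{(2)}\le C\langle f,\Gamma_Kf\rangle,\qquad \big\|\mathbb E(\langle f,e\rangle^2\mid X)\big\|_{(2)}\le C\|f\|^2/m. \tag{A.2}$$
Also, the $j$th eigenvalue of $\Gamma_K$ is at most $C_0^2\kappa_j$, since multiplication by $\pi$ has norm at most $C_0$.

### A.1 Relative Error of the Covariance Estimator

**Lemma A.1.** *There is $c_0>0$ with the following property. Suppose that $m\ge2$, $\lambda>0$, $K\le c_0nm^2\lambda^2$, and $n^c\le K\le n^{1-c}$ for a fixed $c>0$. Then, with probability tending to one uniformly over $\mathcal P$,*
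$$-\tfrac12(\Gamma_K+\lambda I)\preceq\widehat\Gamma-\Gamma_K\preceq\tfrac12(\Gamma_K+\lambda I). \tag{A.3}$$

The matrix Bernstein inequality would lose a logarithm here. We use instead the following consequence of the sharp concentration theorem of Brailovskaya & van Handel (2024, Section 2.3). Let $\Xi$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R_0$. Put $\sigma_0^2=\|\mathbb E\Xi^2\|$ and $v_0^2=\sup_{\|B\|_F=1}\operatorname{Var}\operatorname{tr}(B\Xi)$. With probability at least $1-2de^{-t}$,
$$\|\Xi\|\le2\sigma_0+C\big\{(v_0\sigma_0)^{1/2}(\log d)^{3/4}+v_0t^{1/2}+R_0^{1/3}\sigma_0^{2/3}t^{2/3}+R_0t\big\}. \tag{A.4}$$

*Proof of Lemma A.1.* Set
$$d=qK,\qquad \eta=(m\lambda)^{-1},\qquad R=(\Gamma_K+\lambda I)^{-1/2},\qquad M=RUU'^TR.$$
Then $\Xi=R(\widehat\Gamma-\Gamma_K)R$ is a centered average of $n'$ copies of $(M+M^T)/2$. We must show that $\|\Xi\|\le1/2$. By assumption,
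$$s_0^2:=(1+\eta)^2d/n\le2qc_0+o(1).$$

The vectors $U,U'$ are independent given $X$, and $\|R\Sigma R\|\le1+\eta$. Hence (A.2) gives $\mathbb E\langle y,Mz\rangle^2\le C(1+\eta)^2$ for unit vectors $y,z$. Summing over an orthonormal basis of vectors $y$ gives $\sigma_0^2\le Cs_0^2$.

To bound $v_0$, take a symmetric $B$ with $\|B\|_F=1$, and expand
$$\operatorname{tr}(BM)=(\bar X+e)^TRBR(\bar X+e'),$$
where $e=U-\bar X$ and $e'=U'-\bar X$. The absolute eigenvalues of $B$ sum to at most $\sqrt d$. By the spectral decomposition of $B$ and (A.2), the three terms containing $\bar X$ have second moments at most $Cd(1+\eta)$. For the fourth term, (A.1) gives
$$\mathbb E(e^TRBRe')^2\le\frac C{m^2}\iint\{\Phi(t)^TRBR\,\Phi(t')\}^2\,dt\,dt'=\frac{C\|RBR\|_F^2}{m^2}\le C\eta^2.$$
Therefore
$$v_0^2\le C\{d(1+\eta)+\eta^2\}/n\le C\{s_0\sqrt{d/n}+s_0^2/d\}=O(n^{-c/2}).$$

It remains to truncate. By (5), the $b$th moment norm of $\|R\bar X\|$ is at most $C\sqrt{bd}$. Symmetrization given $X$ and the Khintchine–Kahane inequality bound that of $\|Re\|$ by $Cb\sqrt{d\eta}$. Thus the $b$th moment norm of $\|M\|$ is at most $Cb^2d(1+\eta)$. Taking $b=\log n$ gives
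$$\mathbb P(\|M\|>\bar M)\le n^{-6},\qquad \bar M=Cd(1+\eta)\log^2n.$$
Replace each $M$ by $M\mathbf 1\{\|M\|\le\bar M\}$. With probability tending to one no summand changes, and the mean changes by at most $Cd(1+\eta)n^{-3}=o(1)$. The bounds on $\sigma_0$ and $v_0$ persist because they came from uncentered second moments.

Now $R_0\le2\bar M/n'=O(n^{-c/2}\log^2n)$. Inequality (A.4) with $t=2\log n$ gives $\|\Xi\|\le Cs_0+o(1)$ with probability tending to one. A small $c_0$ completes the proof. □

### A.2 Power of a Single $F$-test

For $f\in V_K$ put $\Lambda(f)=n\langle f,g\rangle^2/\langle f,\Sigma f\rangle$, with $\Lambda(0)=0$.

**Lemma A.2.** *Let $\sigma=1$ and $\|\theta\|_\Gamma\le C$. Let $\mathcal S$ and $f\in\mathcal S$ depend only on the first half of the sample, with $\dim\mathcal S\le D\le n/4$. Let $x=\log(2/\alpha')=o(n)$. If*
$$\frac{\Lambda(f)}{\sqrt{Dx}+x+D\|\theta\|_\Gamma^2}\to\infty\quad\text{in probability},$$
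*then the level $\alpha'$ $F$-test on $\mathcal S$ rejects with probability tending to one.*

*Proof.* Lemma 1 of Laurent & Massart (2000) states that a $\chi_D^2$ variable exceeds $D+2\sqrt{Dx}+2x$, or falls below $D-2\sqrt{Dx}$, each with probability at most $e^{-x}$. The critical value of the test is therefore at most
$$\frac{D'+2\sqrt{D'x}+2x}{n'-2\sqrt{n'x}}\le\frac{D'+C(\sqrt{Dx}+x)}{n'}.$$
Let $\mu=(\langle X_i,\theta\rangle)_{i>n'}$ and $\Delta=\|H\mu\|^2$. Then
$$\|H\mathbf Y\|^2=\Delta+D'+O_P(\sqrt\Delta+\sqrt D),\qquad \|\mathbf Y\|^2/n'=1+O_P(n^{-1/2}+\|\theta\|_\Gamma^2).$$
It thus suffices to show that $\Lambda(f)/\Delta=O_P(1)$.

Condition on the first half, and put $F_i=\langle f,\widehat X_i\rangle$ for $i>n'$. Projecting $\mu$ on the vector $(F_i)$ gives $\Delta\ge(\sum\mu_iF_i)^2/\sum F_i^2$. We have $\mathbb E\mu_iF_i=\langle f,g\rangle$. By (A.2), both $\mathbb EF_i^2$ and $\mathbb E\mu_i^2F_i^2$ are at most $C\langle f,\Sigma f\rangle$.

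Chebyshev's inequality gives $|\sum\mu_iF_i|\ge n'|\langle f,g\rangle|/2$, except with conditional probability at most $C/\Lambda(f)$. Markov's inequality gives $\sum F_i^2=O_P(n\langle f,\Sigma f\rangle)$. The claim follows. □

### A.3 Proof of the Upper Bounds (Theorems 3.1 and 3.2)

Let $\ell=1$ for Theorem 3.1 and $\ell=\log\log n$ for Theorem 3.2, and write $k_n=k_n(\beta,n/\sqrt\ell)$. We may assume that $\omega_n\le\log n$ and, by scale invariance, that $\sigma=1$. We argue along an arbitrary sequence of laws, slopes and values $\beta\in\mathcal I$, which gives uniformity.

We will find one of the scanned subspaces, chosen without reference to $\theta$, whose $F$-test has power tending to one whenever $x=O(\omega_n\ell)$. This proves Theorem 3.2, where $x=O(\ell)$. It also proves Theorem 3.1(i), by using that subspace alone with $x=\omega_n$.

For a small constant $c_*\in(0,1)$ put $k=c_*k_n$ and $\lambda=k^{-\gamma}$. Let $K$ and $D$ be the least dyadic integers with $K\ge k^\nu$ and $D\ge k$. Since $k_n\ge n^c$ and $k^\nu\le k_F^\gamma$, we have $n^c\le D\le K\le n^{1-c}$ for some $c>0$ and all large $n$.

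*Step 1: the Rayleigh quotient.* Put $\rho=\|\theta\|_\Gamma^2/\|\theta\|^2$. Jensen's inequality with weights $\theta_j^2/\|\theta\|^2$ gives
$$L^2\ge c\sum_j\kappa_j^{-2\beta/\gamma}\theta_j^2\ge c\rho^{-2\beta/\gamma}\|\theta\|^2,\qquad \rho^s\|\theta\|^2\ge\sum_j\kappa_j^s\theta_j^2\ge c\omega_n^2\lambda^{s+2\beta/\gamma}.$$
Combining these inequalities, and using $s\le1$, we obtain
$$\rho/\lambda\to\infty,\qquad \|\theta\|_\Gamma^2\ge c\omega_n^2k^{-2\beta-\gamma}. \tag{A.5}$$

*Step 2: approximation in $V_K$.* The map $h\mapsto P_K(\pi h)$ is positive definite on $V_K$, with eigenvalues at least $C_0^{-1}$. So some $h\in V_K$ satisfies $P_K(\pi h)=P_K\theta$ and $\|h\|\le C_0\|\theta\|$. Since $\theta-\pi h\perp V_K$ and $K^{-a}\le\lambda$, (4) and (A.5) give
$$\|\theta-\pi h\|_\Gamma^2\le C\lambda\|\theta\|^2=o(\|\theta\|_\Gamma^2). \tag{A.6}$$

*Step 3: the case $k_n\le k_L$.* Here $m\ge2$, and $K\le c_0nm^2\lambda^2$ if $c_*$ is small. We may therefore work on the event (A.3). Let $f$ be the projection of $h$ on $\mathcal S_{K,D}$, and put $y=h-f$.

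The upper inequality in (A.3) shows that all eigenvalues of $\widehat\Gamma$ after the $D$th are at most $C\lambda$. The lower inequality then gives
$$\|\pi y\|_\Gamma^2=\langle y,\Gamma_Ky\rangle\le2\langle y,\widehat\Gamma y\rangle+\lambda\|y\|^2\le C\lambda\|\theta\|^2.$$
Together with (A.6), this yields $\|\theta-\pi f\|_\Gamma=o(\|\theta\|_\Gamma)$. Consequently
$$\langle f,g\rangle=\langle\pi f,\Gamma\theta\rangle\ge\tfrac12\|\theta\|_\Gamma^2,\qquad \langle f,\Sigma f\rangle\le C(\|\theta\|_\Gamma^2+\|\theta\|^2/m).$$
Using $\rho\ge\lambda$ and $k\le\min(k_F,k_S)$, we find
$$\Lambda(f)\ge cn\min(1,m\lambda)\|\theta\|_\Gamma^2\ge c\sqrt\ell\,k^{2\beta+\gamma+1/2}\|\theta\|_\Gamma^2.$$
The right side has larger order than $D\|\theta\|_\Gamma^2$. By (A.5) it is also at least $c\omega_n^2\sqrt{k\ell}$, which has larger order than $\sqrt{Dx}+x$. Lemma A.2 applies.

If $\Gamma$ and $\pi$ are known, use $\Gamma_K$ in place of $\widehat\Gamma$. The argument then works for every $m\ge1$ with $\min(k_F,k_S)$ in place of $k_n$. This proves the upper bound in Theorem 3.1(iii).

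*Step 4: the case $k_n>k_L$.* Now $k_n\le k_B$. The inequalities $k_n^{2\gamma+\nu}>nm(m-1)$ and $k_n^{2\beta+2\gamma+\nu/2}\le nm$ give $m-1<k_n^{\nu/2-2\beta}$. Hence $m/\sqrt K=O(n^{-c})$.

By (A.6), $\langle h,g\rangle\ge\|\theta\|_\Gamma^2/2$. It follows from (A.5) and $k\le k_B$ that
$$\|g\|^2\ge c\rho\|\theta\|_\Gamma^2\ge c\omega_n^2k^{-2\beta-2\gamma}\ge c\omega_n^2\frac{\sqrt{K\ell}}{nm}.$$
In particular, $n\|g\|^2\ge n^c$ for large $n$.

Inequality (A.2) gives $\operatorname{Cov}(\widehat g)\preceq C\Sigma/n$. Also $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma^2\le C(1+K/m^2)\le CK/m^2$. Thus
$$\langle\widehat g,g\rangle=\|g\|^2\{1+o_P(1)\},\qquad \langle\widehat g,\Sigma\widehat g\rangle=O_P\Big(\|g\|^2+\frac K{nm^2}\Big).$$
Therefore
$$\frac1{\Lambda(\widehat g)}=O_P\Big(\frac1{n\|g\|^2}+\frac K{n^2m^2\|g\|^4}\Big)=O_P\Big(n^{-c}+\frac1{\omega_n^4\ell}\Big).$$
Lemma A.2, with dimension one, applies to the span of $\widehat g$. □

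### A.4 Tools for the Lower Bounds

*A Gaussian identity.* For symmetric $S$ with $\|S\|<1$, let $\mathcal L_S$ be the density of $\mathcal N(0,I+S)$ relative to $\mathcal N(0,I)$. Gaussian integration gives
$$\mathbb E_{\mathcal N(0,I)}\mathcal L_S\mathcal L_{S'}=\det(I-SS')^{-1/2}. \tag{A.7}$$

*A bound for random signs.* Let $\zeta\in\{\pm1\}^d$ and $\zeta'\in\{\pm1\}^{d'}$ be independent and uniform. Call $\Omega=\zeta^TB\zeta'/\sqrt{dd'}$ an *overlap* if $B$ is deterministic and $\|B\|\le1$. With $\bar d=\max(d,d')$,
$$\mathbb E\exp(t_1\Omega+t_2\Omega^2)\le\exp\{(t_1^2+2t_2)/\bar d\}\qquad\text{for }0\le t_2\le\bar d/4. \tag{A.8}$$
Indeed, conditioning on the shorter vector gives $\mathbb Ee^{t\Omega}\le e^{t^2/(2\bar d)}$. Write $e^{t_2\Omega^2}=\mathbb E_Ze^{\sqrt{2t_2}Z\Omega}$ for a standard Gaussian $Z$. The left side of (A.8) is then at most $(1-2t_2/\bar d)^{-1/2}\exp\{t_1^2/(2\bar d-4t_2)\}$, which implies the bound.

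*A background process.* Take a compactly supported orthonormal wavelet with $q$ continuous derivatives (Daubechies 1992). At every level $p\ge p_0$, select $d_p\asymp2^p$ translates with disjoint supports in $(0,1/2)$. List them level by level as $\phi_1,\phi_2,\ldots$, so that $j\asymp2^p$ at level $p$. Select $\chi_{p,1},\ldots,\chi_{p,d_p}$ in $(1/2,1)$ in the same way. With independent standard Gaussian $\xi_j$, put
$$X^0=\sum_j(c_1j^{-\gamma})^{1/2}\xi_j\phi_j.$$
Its variance function is bounded by $C\sum_p2^{p(1-\gamma)}<\infty$.

Any combination $h$ of selected wavelets at level $p$ has $\|h^{(q)}\|\le C2^{pq}\|h\|$. Taylor's formula on each cell gives
$$\|h-P_Kh\|\le C\min\{1,(2^p/K)^q\}\|h\|.$$
Consider a covariance that is a sum of blocks, one on the selected wavelets of each level, with norm at most $C2^{-pa}$ at level $p$. For $f\perp V_K$ it satisfies
$$\|f\|_\Gamma^2\le C\sum_p2^{-pa}\min\{1,(2^p/K)^{2q}\}\|f\|^2\le CK^{-a}\|f\|^2. \tag{A.9}$$
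In particular, $X^0$ with uniform times and standard Gaussian errors belongs to $\mathcal P$. We use these times and errors from now on.

### A.5 Proof of the Lower Bounds (Theorems 3.1 and 3.3)

*Reduction to two cases.* We use a set $\mathcal B$ of $J$ smoothness values, and again write $k_n=k_n(\beta,n/\sqrt\ell)$. For Theorem 3.1 take $\mathcal B=\{\beta\}$ and $\ell=1$.

For Theorem 3.3 take $\ell=\log\log n$. It suffices to argue along subsequences on which $\log m/\log n$ converges in $[0,\infty]$ and either $m=1$ throughout or $m\ge2$ throughout. If the limit is infinite, then eventually $k_n=k_F$.

Otherwise, the limiting exponents of the indices in (2) are rational functions of $\beta$, where we omit $k_L=0$ if $m=1$. These functions are distinct, except that $k_B=k_S$ when $\nu=1$. Shrink $\mathcal I$ so that distinct exponents do not meet on it. For large $n$, one fixed index then equals $k_n$ throughout $\mathcal I$.

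If that index is $k_L$, then $r_n^{\rm ad}=r_n^*$ and the claim follows from Theorem 3.1(ii). In the remaining situations, let $\mathcal B$ consist of $J=\lfloor\sqrt{\log n}\rfloor$ equally spaced points of $\mathcal I$. For distinct points, the values of $\log k_n$ differ by at least $c\sqrt{\log n}$. If the index is $k_B$, we also have $k_L/k_B=O(n^{-c})$, unless $\nu=1$, when we regard the index as $k_S$.

Choose $A=A_n\to\infty$ with $A\le\log n$ and $\max_{\mathcal B}A^{\beta+s\gamma/2}=o(\omega_n)$. For $\beta\in\mathcal B$ put
$$k=Ak_n,\qquad\lambda=c_1k^{-\gamma},\qquad\delta=c_*k^{-\beta},$$
where $c_*>0$ is small. Primes will denote the quantities belonging to $\beta'\in\mathcal B$. For each $n$ we are in one of two cases.

- **Case 1.** $k_n=\min(k_F,k_S)$ on $\mathcal B$.
- **Case 2.** $k_n=\max(k_L,k_B)\le k_F$ on $\mathcal B$, and $J^2\max_{\mathcal B}(k_L/k)\to0$.

Each slope constructed below has norm $\delta$ and is carried by eigenfunctions with indices of order $k$. We set $\sigma^2=1-\|\theta\|_\Gamma^2$, so that $\operatorname{Var}Y=1$ and $\sigma\to1$. For small $c_*$ and large $n$, the slope belongs to $\Theta(\beta,k_n^{-\beta-s\gamma/2}/\omega_n)$.

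In both cases we will obtain mixture likelihood ratios $\mathcal L_\beta$ relative to a law $Q$ such that, uniformly over $\mathcal B$,
$$\mathbb E_Q\mathcal L_\beta\mathcal L_{\beta'}\le\exp\Big\{\frac{C\ell}{A^2}\sqrt{\frac{\min(d,d')}{\max(d,d')}}+o(1)\Big\}, \tag{A.10}$$
where $d\asymp k$ in Case 1 and $d\asymp k^\nu$ in Case 2.

This implies that $J^{-1}\sum_\beta\mathcal L_\beta$ has second moment tending to one. For $J=\ell=1$ that is immediate. Otherwise the off-diagonal terms are at most $1+o(1)$, and the diagonal contributes $O\{J^{-1}(\log n)^{C/A^2}\}=o(1)$. Hence the average of the mixtures approaches $Q$ in total variation.

**Case 1: known covariance.** Take $X=X^0$, and let $Q$ be the null law with $\sigma=1$. Choose $p$ with $2^p\le k<2^{p+1}$, and put $d=d_p$. With uniform random signs, let
$$\theta=\delta d^{-1/2}\sum_{j\text{ at level }p}\zeta_j\phi_j.$$

Condition on the times of one subject, and let $G\succeq I$ be the covariance of its measurement vector $W$. The vector $(Y,G^{-1/2}W)$ has identity diagonal covariance blocks and cross-covariance
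$$u=G^{-1/2}\big((\Gamma\theta)(T_l)\big)_{l\le m}.$$
The covariance of $(\langle X,\theta\rangle,G^{-1/2}W)$ is positive semidefinite, so $\|u\|^2\le\|\theta\|_\Gamma^2$. Also $\|u\|^2\le\sum_l(\Gamma\theta)(T_l)^2$.

Put $\tau=\delta^2\min(\lambda,m\lambda^2)$. Disjoint supports give $\|\Gamma\theta\|_\infty\le C\lambda\delta$, and hence $\|u\|^2\le C\tau=o(1)$. By (A.7), the product of the likelihood ratios for two slopes has conditional expectation
$$(1-u^Tu')^{-1}\le1+u^Tu'+C\tau\tau'.$$

The vector $u$ is linear in $\theta$, and $\mathbb E_T\|u\|^2\le C\min(\lambda,m\lambda^2)\|\theta\|^2$ for every $\theta$ in the span of the $\phi_j$ at level $p$. By Cauchy–Schwarz, $\mathbb E_Tu^Tu'=C\sqrt{\tau\tau'}\,\Omega$ for an overlap $\Omega$. Independence of the subjects and (A.8) now give
$$\mathbb E_Q\mathcal L_\beta\mathcal L_{\beta'}\le\exp\{Cn^2\tau\tau'/\bar d+Cn\tau\tau'\}.$$
Since $k=A\min(k_F,k_S)$, we have $n\tau\le C\sqrt{d\ell}/A$. It follows that $n\tau^2\le C\sqrt{k\ell}\,k^{-\gamma}\to0$. This proves (A.10) and the lower bounds in Case 1. Only one covariance was used, so the lower bound in Theorem 3.1(iii) follows as well.

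**Case 2: hidden eigenfunctions.** For each $\beta\in\mathcal B$, choose $p$ with $2^p\le k^\nu<2^{p+1}$, and put $d=d_p$. With independent uniform signs, define
$$\chi_\beta=d^{-1/2}\sum_{j\le d}\zeta_j\chi_{p,j}.$$
These functions are orthonormal and uniformly bounded, and $\chi_\beta^2$ does not depend on the signs. Let
$$X=X^0+\sum_{\beta\in\mathcal B}\sqrt{\lambda_\beta}\,\xi_\beta\chi_\beta. \tag{A.11}$$
The signs are shared by all subjects, whereas the standard Gaussian scores $\xi_\beta$ are drawn independently for each subject. We call the added terms spikes. Let $P_0$ be the mixture over signs with $\theta=0$ and $\sigma=1$. Let $P_\beta$ be the mixture with $\theta=\delta\chi_\beta$.

*Step 1: membership in $\mathcal P$.* We have inserted $J$ eigenvalues, each at an index $k+O(J)$ with $k\ge n^c$. Since $c_2>c_1$, condition (3) holds for large $n$. The spikes occupy distinct levels and satisfy $\lambda\le c_12^{-pa}$, so (A.9) gives (4). The process is Gaussian with bounded variance, which gives (5).

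If $a\le\gamma-1$, level $p$ contributes at most $C2^{-pa}\min\{1,(2^ph)^{2q}\}$ to $\mathbb E\{\Delta_h^qX(t)\}^2$. Summing over $p$ gives (6), as claimed in the Remark of Section 3.2.

*Step 2: a comparison experiment.* Adding $X_i^0(T_{il})$ to the measurements is the same randomization under all these mixtures. It cannot increase total variation, so we omit $X^0$.

Put $v=1+\sum_\beta\lambda_\beta\chi_\beta^2$. Under $Q$, given the times, let all variables be independent, with $Y_i\sim\mathcal N(0,1)$ and $W_{il}\sim\mathcal N(0,v(T_{il}))$. Thus $Q$ replaces every spike in $P_0$ by independent noise with the same variance function. It need not belong to our model.

Define $Q_\beta$ from $P_\beta$ by making this replacement for all spikes except the one indexed by $\beta$. We will prove (A.10) for $\mathcal L_\beta=dQ_\beta/dQ$.

Since $a\ge1$ and $k\le Ak_F$, we have $d\le C/\lambda\le n^{1-c}$ for large $n$. The definitions of $k_B$ and $k_L$ give
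$$nm\delta^2\lambda^2\le C\sqrt{d\ell}/A,\qquad nm(m-1)\lambda^2\le Cd\,k_L/k. \tag{A.12}$$
For $m\ge2$ it follows that
$$m\lambda\le C\sqrt{d/n}=O(n^{-c}),\qquad nm^3\lambda^4\le Cd\lambda\cdot m\lambda=O(n^{-c}). \tag{A.13}$$

*Step 3: the second moment.* Fix the signs and the times of one subject, and divide $W_l$ by $\sqrt{v(T_l)}$. Under $Q_\beta$, the covariance of the response and these standardized measurements is $I+S$, where
$$S=ww^T-\operatorname{diag}(ww^T),\qquad w_0=\delta\sqrt\lambda,\qquad w_l=\frac{\sqrt\lambda\,\chi_\beta(T_l)}{\sqrt{v(T_l)}}\quad(1\le l\le m).$$
All coordinates of $w$ are at most $C\sqrt\lambda$ in absolute value, so $\|S\|\le Cm\lambda=o(1)$.

Define $S'$ and $w'$ from $\beta'$ and independent signs. Put $\bar\lambda=\sqrt{\lambda\lambda'}$ and $z_l=w_lw_l'$. Then $z_0=\delta\delta'\bar\lambda$ and
$$\mathbb E_Tz_l=\bar\lambda\Omega\quad(l\ge1),\qquad \Omega=\int\frac{\chi_\beta\chi'_{\beta'}}v.$$
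Because $v\ge1$, the variable $\Omega$ is an overlap. Expanding the log determinant and then the exponential gives
$$\det(I-SS')^{-1/2}\le1+\tfrac12\operatorname{tr}(SS')+C\mathcal R,\qquad \mathcal R=\{\operatorname{tr}(SS')\}^2+\|SS'\|_F^2.$$
The linear term is $\sum_{0\le l<l'\le m}z_lz_{l'}$. Its mean over the times is
$$m\delta\delta'\bar\lambda^2\Omega+\tfrac12m(m-1)\bar\lambda^2\Omega^2.$$

Suppose first that $m\ge2$. Multiplying out $SS'$ gives
$$\|SS'\|_F+|\operatorname{tr}(SS')|\le Cm\bar\lambda|w^Tw'|+Cm\bar\lambda^2.$$
Independence of the times gives $\mathbb E_T(w^Tw')^2\le C\bar\lambda^2(m+m^2\Omega^2)$. By (A.13),
$$n\mathbb E_T\mathcal R\le Cn(m^3\bar\lambda^4+m^4\bar\lambda^4\Omega^2)\le O(n^{-c})+Cnm(m-1)\bar\lambda^2\Omega^2.$$
If $m=1$, then $SS'=z_0z_1I$, so $n\mathcal R\le Cn\delta^2\delta'^2\bar\lambda^4$. This is again $O(n^{-c})$, since $n\delta^4\lambda^4\le C\sqrt{d\ell}\,\lambda^2$ by (A.12).

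For every $m$, identity (A.7) therefore yields
$$\mathbb E_Q\mathcal L_\beta\mathcal L_{\beta'}\le\mathbb E\exp\big\{nm\delta\delta'\bar\lambda^2\Omega+Cnm(m-1)\bar\lambda^2\Omega^2+O(n^{-c})\big\}.$$
By (A.12), the coefficient of $\Omega^2$ is $o(\bar d)$. Applying (A.8), we obtain
$$\mathbb E_Q\mathcal L_\beta\mathcal L_{\beta'}\le\exp\Big\{\frac{C\ell\sqrt{dd'}}{A^2\bar d}+C\max_{\mathcal B}\frac{k_L}k+O(n^{-c})\Big\}. \tag{A.14}$$
This proves (A.10).

*Step 4: return to the original experiment.* Repeat Step 3 with a single spike, with $v=1+\lambda\chi_\beta^2$ and $\delta=0$. The first term in the exponent of (A.14) disappears. Hence, in the presence of the standard Gaussian measurement errors, replacing that spike by independent noise changes the law of all times and measurements by at most
$$C(k_L/k+n^{-c})^{1/2}$$
in total variation.

Given the times, the other spikes or their replacements are independent of this spike and of the measurement errors. The same holds for the responses, provided that $\theta$ does not lie along this spike. Including these variables is a common randomization, so the bound remains valid.

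Replacing the spikes one at a time now gives
$$d_{\rm tv}(P_0,Q)+\max_{\beta\in\mathcal B}d_{\rm tv}(P_\beta,Q_\beta)\le CJ\Big(\max_{\mathcal B}\frac{k_L}k+n^{-c}\Big)^{1/2}\to0.$$
Together with (A.10), this shows that $d_{\rm tv}(P_0,J^{-1}\sum_\beta P_\beta)\to0$. The first law is a mixture of null distributions in our model, and the second is a mixture of alternatives. Every test therefore has total error at least $1-o(1)$. □

## REFERENCES

Baik, J., Ben Arous, G., & Péché, S. (2005), "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *The Annals of Probability*, 33, 1643–1697.

Brailovskaya, T., & van Handel, R. (2024), "Universality and sharp matrix concentration inequalities," *Geometric and Functional Analysis*, 34, 1734–1838; arXiv:2201.05142.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, SIAM.

Delaigle, A., & Hall, P. (2012), "Methodology and theory for partial least squares applied to functional data," *The Annals of Statistics*, 40, 322–352.

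Hilgert, N., Mas, A., & Verzelen, N. (2013), "Minimax adaptive tests for the functional linear model," *The Annals of Statistics*, 41, 838–869.

Ingster, Y., & Suslina, I. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Kim, I., & Ramdas, A. (2024), "Dimension-agnostic inference using cross U-statistics," *Bernoulli*, 30, 683–711.

Kong, D., Staicu, A.-M., & Maity, A. (2016), "Classical testing in functional linear models," *Journal of Nonparametric Statistics*, 28, 813–838.

Laurent, B., & Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, 28, 1302–1338.

Lei, J. (2014), "Adaptive global testing for functional linear models," *Journal of the American Statistical Association*, 109, 624–634.

Onatski, A., Moreira, M. J., & Hallin, M. (2013), "Asymptotic power of sphericity tests for high-dimensional data," *The Annals of Statistics*, 41, 1204–1231.

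Spokoiny, V. G. (1996), "Adaptive hypothesis testing using wavelets," *The Annals of Statistics*, 24, 2477–2498.

Verzelen, N., & Villers, F. (2010), "Goodness-of-fit tests for high-dimensional Gaussian linear models," *The Annals of Statistics*, 38, 704–752.

Yan, S., & Yao, F. (2026a), "Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality," arXiv:2608.25468.

Yan, S., & Yao, F. (2026b), "Functional principal component analysis: minimax optimality from sparse to dense designs and beyond," arXiv:2611.24228.

Yao, F., Müller, H.-G., & Wang, J.-L. (2005), "Functional linear regression analysis for longitudinal data," *The Annals of Statistics*, 33, 2873–2903.

Zhou, H., Yao, F., & Zhang, H. (2023), "Functional linear regression for discretely observed data: from ideal to reality," *Biometrika*, 110, 381–393.
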